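\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\tD}{\widetilde{D}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\wn}[2]{\big\|#1\big\|_{#2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Elementary proofs of R\'enyi chain rules\\ for quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the finite-dimensional chain rules of Berta and Tomamichel by splitting the second input state into positive pieces. Their meta chain rule holds for positive maps and all R\'enyi orders, with the first map trace preserving at order one. Here we keep their decomposition and only shorten the argument around it. Their regularized sandwiched chain rule holds for tensor-stable positive maps and orders above one. Here we use a different decomposition and no data-processing inequality: the only outside facts needed are operator monotonicity of fractional powers and basic properties of Schatten norms. Data processing for these orders follows as a special case.
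\end{abstract}

\section{Introduction}

For distributions $P,Q$ on a finite alphabet, the R\'enyi divergence of order $\alpha$ is
\begin{align}
D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\sum_x P(x)^\alpha Q(x)^{1-\alpha}\,,
\end{align}
with the orders $1$ and $\infty$ defined as limits. If $P$ and $Q$ pass through classical channels $V$ and $W$, respectively, then
\begin{align}\label{eq:classical}
&D_\alpha(VP\|WQ)\nonumber\\
&\qquad\leq D_\alpha(P\|Q)+\max_x D_\alpha\big(V(\cdot|x)\big\|W(\cdot|x)\big)\,.
\end{align}
This chain rule limits what one channel use can add to the divergence, and so yields converse bounds for adaptive channel discrimination \cite{hayashi09,wilde20}.

Berta and Tomamichel \cite{BT} extended Eq.~\eqref{eq:classical} to positive maps $\cE,\cF$ on finite-dimensional quantum systems. Their main result \cite[Proposition 3]{BT} is the meta chain rule
\begin{align}\label{eq:meta}
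\bD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\leq\hD_\alpha(\rho\|\sigma)+\bD_\alpha(\cE\|\cF)\,.
\end{align}
Here $\bD_\alpha$ is any quantum R\'enyi divergence of order $\alpha\in(0,\infty]$ and $\hD_\alpha$ is the geometric one. At $\alpha=1$ the map $\cE$ has to preserve the trace. From Eq.~\eqref{eq:meta} they derive, for tensor-stable positive maps and $\alpha\in(1,\infty]$, the sandwiched chain rule \cite[Corollary 5]{BT}
\begin{align}\label{eq:sandwiched}
\tD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\leq\tD_\alpha(\rho\|\sigma)+\tD^\infty_\alpha(\cE\|\cF)\,.
\end{align}
Related rules had been obtained from matrix means \cite{fang21,katariya21}, complex interpolation \cite{christandl17}, smooth entropies \cite{ffrs20}, and convex optimization \cite{fawzi21}. The proofs in \cite{BT} are the shortest earlier ones known to us.

In this note we prove both rules at full strength. We write $\sigma$ as a sum of positive pieces such that $\rho$ equals, or is dominated by, a weighted sum of the same pieces. On each piece the two maps receive proportional inputs, and the channel divergence applies by definition.

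For Eq.~\eqref{eq:meta} the gain is modest, and we claim no new idea. The pieces are Matsumoto's \cite{matsumoto}, and they also drive the proof in \cite{BT}. We obtain them from a single diagonalization, so that no reverse-test theorem is invoked, and we cover the limiting orders and singular states explicitly.

For Eq.~\eqref{eq:sandwiched} the argument is different and needs substantially less. Both derivations in \cite{BT} pass through the measured R\'enyi divergence. They use data processing for $\tD_\alpha$ twice, once to discard a classical register and once to compare with the measured divergence. That inequality is a theorem in its own right, proved by trace concavity \cite{frank13}, interpolation \cite{beigi13}, asymptotically optimal measurements \cite{mosonyi15}, or the operator Jensen inequality \cite{wilde18}. We use neither data processing nor joint convexity, measured divergences, or Eq.~\eqref{eq:meta}. Instead we find polynomially many pieces, for which the triangle inequality is enough.

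Several ingredients have precedents. Pinching and eigenvalue counting go back to Hayashi \cite{hayashi02} and are also used in \cite{BT}, and the tensor power trick is standard \cite{tao08}. Overlaps of two spectral decompositions appear in the work of Nussbaum and Szko{\l}a \cite{nussbaum09}. The Schatten triangle inequality is applied to terms dominated by a reference operator in \cite[Lemma 3]{wang26} and \cite[Lemma 3.8]{gao26}. Those works decompose a channel dilation to prove continuity at $\alpha=1$, and they take the chain rule as given.

Section~\ref{sec:methods} fixes notation and collects the tools, and Section~\ref{sec:main} proves the chain rules. Section~\ref{sec:applications} recovers their consequence for channel discrimination, and Section~\ref{sec:outlook} discusses the limits of the method.

\section{Notation and methods}\label{sec:methods}

All spaces are finite dimensional, $\cS(\cH)$ is the set of states on $\cH$, and logarithms are binary. We write $\preceq$ for the L\"owner order and $\ll$ for inclusion of supports. Negative powers are taken on the support. A linear map is tensor-stable positive if all its tensor powers are positive. An upper bound containing a term $+\infty$ is regarded as trivially true.

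Let $\alpha\in(0,1)\cup(1,\infty)$. As in \cite{BT}, a quantum R\'enyi divergence is a function $\bD_\alpha=\frac{1}{\alpha-1}\log\bQ_\alpha$ that equals $D_\alpha$ on commuting states and has two properties:
\begin{enumerate}
\item on the block-diagonal pair $\bigoplus_xp_xA_x$, $\bigoplus_xq_xB_x$, the value of $\bQ_\alpha$ is $\sum_xp_x^\alpha q_x^{1-\alpha}\bQ_\alpha(A_x\|B_x)$;
\item $\bD_\alpha$ does not increase when the same quantum channel acts on both arguments (data processing).
\end{enumerate}
The one-block case of 1) is the rule that extends $\bQ_\alpha$ from states to positive operators, and this extension preserves both properties. Vanishing weights are treated as in the classical formula. Discarding the block label gives, for $\alpha>1$,
\begin{align}\label{eq:sub}
\bQ_\alpha\Big(\sum_xp_xA_x\Big\|\sum_xq_xB_x\Big)\leq\sum_xp_x^\alpha q_x^{1-\alpha}\bQ_\alpha(A_x\|B_x)\,,
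\end{align}
and the reverse inequality for $\alpha<1$. At the orders $1$ and $\infty$, property 1) is replaced by its limit. The divergence of the two sums in Eq.~\eqref{eq:sub} is then at most
\begin{align}
\sum_xp_x\Big(\log\frac{p_x}{q_x}+\bD_1(A_x\|B_x)\Big)&\quad\text{for }\alpha=1\,,\label{eq:sub1}\\
\max_x\Big(\log\frac{p_x}{q_x}+\bD_\infty(A_x\|B_x)\Big)&\quad\text{for }\alpha=\infty\,.\label{eq:subinf}
\end{align}
Terms with $p_x=0$ are omitted, and $\Tr A_x=1$ in Eq.~\eqref{eq:sub1}.

For $\rho\ll\sigma$ and $T=\sigma^{-1/2}\rho\sigma^{-1/2}$, the geometric R\'enyi divergence \cite{matsumoto,fang21} is given by
\begin{align}
\hQ_\alpha(\rho\|\sigma)=\Tr[\sigma T^\alpha]\,,
\end{align}
with limits $\hD_1=\Tr[\sigma T\log T]$ and $\hD_\infty=\log\|T\|_\infty$. We use this formula at every order. If $\rho\not\ll\sigma$, then $\hD_\alpha=+\infty$ for $\alpha\geq1$, while $\hQ_\alpha(\rho\|\sigma)=\lim_{\varepsilon\downarrow0}\hQ_\alpha(\rho\|\sigma+\varepsilon1)$ for $\alpha<1$.

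For $\alpha\in(1,\infty]$ put $\gamma=1-1/\alpha\in(0,1]$. For $A,\tau\succeq0$ we define the weighted Schatten norm
\begin{align}
\|A\|_\tau=\big\|\tau^{-\gamma/2}A\tau^{-\gamma/2}\big\|_\alpha\quad\text{if }A\ll\tau\,,
\end{align}
and $\|A\|_\tau=+\infty$ otherwise. The sandwiched R\'enyi divergence \cite{lennert13,wilde14} is
\begin{align}
\tD_\alpha(A\|\tau)=\gamma^{-1}\log\|A\|_\tau\,.
\end{align}
The weighted norm is multiplicative on tensor products, and $\|aA\|_{a\tau}=a^{1/\alpha}\|A\|_\tau$ for $a>0$.

For two positive maps we set
\begin{align}
\bD_\alpha(\cE\|\cF)=\sup_{\omega\in\cS(\cH)}\bD_\alpha\big(\cE(\omega)\big\|\cF(\omega)\big)\,,
\end{align}
and for tensor-stable ones
\begin{align}
\tD_\alpha^\infty(\cE\|\cF)=\lim_{n\to\infty}\frac1n\tD_\alpha\big(\cE^{\otimes n}\big\|\cF^{\otimes n}\big)\,.
\end{align}
Product inputs show that $\tD_\alpha(\cE^{\otimes n}\|\cF^{\otimes n})$ is superadditive in $n$. By Fekete's lemma the limit exists and equals the supremum.

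We need three standard facts, which we prove for completeness. The second is the dominance property of \cite{lennert13} and the third is the pinching inequality \cite{hayashi02}.

\begin{lemma}\label{lem:tools}
Let $\alpha\in(1,\infty]$, and let all operators below be positive semi-definite.
\begin{enumerate}
\item[(a)] If $A\preceq\sum_la_lA_l$ with $a_l>0$, then $\|A\|_\tau\leq\sum_la_l\|A_l\|_\tau$.
\item[(b)] If $\eta\preceq\tau$, then $\|A\|_\tau\leq\|A\|_\eta$.
\item[(c)] If $P_1,\dots,P_m$ are mutually orthogonal projectors and $A\ll\sum_iP_i$, then $A\preceq m\sum_iP_iAP_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\|\cdot\|_\alpha$ is a norm that is monotone on positive operators.

For (b) we may assume $A\ll\eta$. The L\"owner--Heinz inequality \cite[Theorem V.1.9]{bhatia} states that $0\preceq\eta\preceq\tau$ implies $\eta^\gamma\preceq\tau^\gamma$ for $\gamma\in(0,1]$. Hence $K=\tau^{-\gamma/2}\eta^{\gamma/2}$ is a contraction, and the claim follows from
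\begin{align*}
\tau^{-\gamma/2}A\tau^{-\gamma/2}=K\big(\eta^{-\gamma/2}A\eta^{-\gamma/2}\big)K^\dagger\,.
\end{align*}

In (c), the right-hand side minus the left-hand side equals $\sum_{i<j}(P_i-P_j)A(P_i-P_j)\succeq0$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the meta chain rule, where $\rho$ is exactly a weighted sum of the pieces of $\sigma$.

\begin{proposition}\label{prop:meta}
Let $\rho,\sigma\in\cS(\cH)$, let $\bD_\alpha$ be a quantum R\'enyi divergence of order $\alpha\in(0,\infty]$, and let $\cE,\cF$ be positive maps from operators on $\cH$ to operators on $\cH'$. If $\alpha=1$, assume that $\cE$ preserves the trace. Then
\begin{align*}
\bD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\leq\hD_\alpha(\rho\|\sigma)+\bD_\alpha(\cE\|\cF)\,.
\end{align*}
\end{proposition}

\begin{proof}
Suppose $\rho\ll\sigma$. Diagonalize $T=\sum_xt_x\proj{x}$ on the support of $\sigma$, and write $\sigma^{1/2}\proj{x}\sigma^{1/2}=q_x\psi_x$ with $q_x=\langle x|\sigma|x\rangle$ and pure states $\psi_x$. Then
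\begin{align}\label{eq:geo-pieces}
\sigma=\sum_xq_x\psi_x\,,\qquad\rho=\sum_xt_xq_x\psi_x\,.
\end{align}
For $\alpha\in(1,\infty)$, Eq.~\eqref{eq:sub} gives
\begin{align}\label{eq:meta-proof}
\bQ_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)&\leq\sum_xt_x^\alpha q_x\,\bQ_\alpha\big(\cE(\psi_x)\big\|\cF(\psi_x)\big)\nonumber\\
&\leq2^{(\alpha-1)\bD_\alpha(\cE\|\cF)}\Tr[\sigma T^\alpha]\,,
\end{align}
and for $\alpha<1$ both inequalities are reversed. In either case this is the claim. At the orders $1$ and $\infty$, use Eqs.~\eqref{eq:sub1} and \eqref{eq:subinf} instead, together with $\sum_xt_xq_x=1$, $\sum_xq_xt_x\log t_x=\hD_1(\rho\|\sigma)$, and $\max_x\log t_x=\hD_\infty(\rho\|\sigma)$.

If $\rho\not\ll\sigma$, only $\alpha<1$ needs an argument. Form Eq.~\eqref{eq:geo-pieces} for $\sigma+\varepsilon1$, and let $\varepsilon\downarrow0$ along a sequence on which the bounded quantities $p_x=t_xq_x$, $q_x$ and $\psi_x$ converge. In the limit $\rho=\sum_xp_x\psi_x$, $\sigma=\sum_xq_x\psi_x$, and $\sum_xp_x^\alpha q_x^{1-\alpha}=\hQ_\alpha(\rho\|\sigma)$. The reverse of Eq.~\eqref{eq:sub} now applies as before.
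\end{proof}

The condition at $\alpha=1$ is left implicit in \cite{BT}, and it cannot be dropped. Take $\cE=\cF=\langle0|\cdot|0\rangle$, $\rho=\mathrm{diag}(\frac12,\frac12)$ and $\sigma=\mathrm{diag}(\frac14,\frac34)$. The right-hand side is $\frac12\log\frac43$. The left-hand side is $\frac12$, or $1$ if one divides the relative entropy by the trace of its first argument.

The next proof is independent of Proposition~\ref{prop:meta}.

\begin{theorem}\label{thm:sandwiched}
Let $\rho,\sigma\in\cS(\cH)$ and $\alpha\in(1,\infty]$, and let $\cE,\cF$ be tensor-stable positive maps from operators on $\cH$ to operators on $\cH'$. Then
\begin{align*}
\tD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\leq\tD_\alpha(\rho\|\sigma)+\tD_\alpha^\infty(\cE\|\cF)\,.
\end{align*}
\end{theorem}

\begin{proof}
We may assume that $\rho\ll\sigma$ and that $c=2^{\gamma\tD_\alpha^\infty(\cE\|\cF)}$ is finite. Every nonzero $\omega$ with $0\preceq\omega\preceq\sigma$ has $\cF(\omega)\preceq\cF(\sigma)$. So Lemma~\ref{lem:tools}(b) and the definition of the channel divergence give
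\begin{align}\label{eq:piece}
\wn{\cE(\omega)}{\cF(\sigma)}\leq\wn{\cE(\omega)}{\cF(\omega)}\leq c\,(\Tr\omega)^{1/\alpha}\,.
\end{align}

To bound $\rho$ by such operators, take the spectral decompositions
\begin{align}
\sigma=\sum_{i=1}^ms_iP_i\,,\qquad X=\sigma^{-\gamma/2}\rho\sigma^{-\gamma/2}=\sum_{j=1}^kx_jR_j
\end{align}
over the distinct nonzero eigenvalues, and put
\begin{align}
\omega_{ij}=s_iP_iR_jP_i\preceq\sigma\,.
\end{align}
Since $P_i\rho P_i=s_i^\gamma P_iXP_i$, Lemma~\ref{lem:tools}(c) reads
\begin{align}\label{eq:cover}
\rho\preceq m\sum_{i,j}x_js_i^{-1/\alpha}\omega_{ij}\,,
\end{align}
where we omit the pairs with $\omega_{ij}=0$. Apply $\cE$, then Lemma~\ref{lem:tools}(a) and Eq.~\eqref{eq:piece}, to obtain
\begin{align}\label{eq:one-shot}
\wn{\cE(\rho)}{\cF(\sigma)}&\leq mc\sum_{i,j}x_j\big(\Tr[P_iR_j]\big)^{1/\alpha}\nonumber\\
&\leq m^2k\,c\,\|\rho\|_\sigma\,.
\end{align}
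The last step holds because each of the at most $mk$ summands is bounded by $\|x_jR_j\|_\alpha\leq\|X\|_\alpha=\|\rho\|_\sigma$.

Finally, use Eq.~\eqref{eq:one-shot} for $\rho^{\otimes n},\sigma^{\otimes n},\cE^{\otimes n},\cF^{\otimes n}$. Then $c$ becomes $c^n$ and $X$ becomes $X^{\otimes n}$. With $d=\dim\cH$, an $n$-th tensor power has at most $(n+1)^d$ distinct eigenvalues, because an eigenvalue depends only on how often each of the $d$ possible factors occurs. Therefore
\begin{align}\label{eq:power}
\wn{\cE(\rho)}{\cF(\sigma)}^n\leq(n+1)^{3d}\,c^n\,\|\rho\|_\sigma^n\,.
\end{align}
Take $n$-th roots, let $n\to\infty$, and apply $\gamma^{-1}\log$.
\end{proof}

Data processing, which the earlier proofs assume, is now a consequence. We also recover the one-shot rule \cite[Corollary 4]{BT} with the same constant. Let $D^M_\alpha(\rho\|\sigma)$ be the largest classical divergence obtained by measuring both states in an orthonormal basis.

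\begin{corollary}\label{cor:one-shot}
For $\alpha\in(1,\infty]$, the divergence $\tD_\alpha$ satisfies data processing under quantum channels. Moreover, for $\rho,\sigma\in\cS(\cH)$ and positive maps $\cE,\cF$,
\begin{align*}
\tD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\leq\;&D_\alpha^M(\rho\|\sigma)+\tD_\alpha(\cE\|\cF)\\
&+\frac{\alpha}{\alpha-1}\log|\spec(\sigma)|\,.
\end{align*}
\end{corollary}

\begin{proof}
Every state has $\|\tau\|_\tau=1$, so $\tD^\infty_\alpha(\mathcal{N}\|\mathcal{N})=0$ for each channel $\mathcal{N}$. Theorem~\ref{thm:sandwiched} then gives data processing. The other defining properties are immediate, so Proposition~\ref{prop:meta} applies to $\tD_\alpha$.

For the inequality we follow \cite{BT}. We may assume $\rho\ll\sigma$, as otherwise $D_\alpha^M=+\infty$. With $P_i$ and $m$ as above, put $\rho'=\sum_iP_i\rho P_i$. By Lemma~\ref{lem:tools}(a) and (c), replacing $\rho$ by $\rho'$ lowers the left-hand side by at most $\gamma^{-1}\log m$. Now apply Proposition~\ref{prop:meta} to $\rho'$ and $\sigma$. These states commute, and $\rho$ and $\rho'$ have the same diagonal in a joint eigenbasis of $\rho'$ and $\sigma$. Hence $\hD_\alpha(\rho'\|\sigma)\leq D^M_\alpha(\rho\|\sigma)$.
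\end{proof}

\section{Applications}\label{sec:applications}

Let $\cE,\cF$ be quantum channels and $\alpha\in(1,\infty]$. Write $\cE_R=\cE\otimes\cI_R$ and $\cF_R=\cF\otimes\cI_R$ for a finite-dimensional reference system $R$. The stabilized and the amortized channel divergences \cite{wilde20} are
\begin{align*}
\tD^{\mathrm{stab}}_\alpha(\cE\|\cF)&=\sup_R\tD_\alpha(\cE_R\|\cF_R)\,,\\
\tD^{\mathrm{a}}_\alpha(\cE\|\cF)&=\sup_{R,\,\rho\ll\sigma}\Big\{\tD_\alpha\big(\cE_R(\rho)\big\|\cF_R(\sigma)\big)-\tD_\alpha(\rho\|\sigma)\Big\}\,.
\end{align*}
We recover the identity of Fawzi and Fawzi \cite{fawzi21},
\begin{align}\label{eq:amortized}
\tD^{\mathrm{a}}_\alpha(\cE\|\cF)=\lim_{n\to\infty}\frac1n\tD^{\mathrm{stab}}_\alpha\big(\cE^{\otimes n}\big\|\cF^{\otimes n}\big)\,.
\end{align}
The inequality $\leq$ is Theorem~\ref{thm:sandwiched} for $\cE_R$ and $\cF_R$. For the converse, start from a common input and apply the $n$ channels one at a time. The divergence is initially zero and grows by at most $\tD^{\mathrm{a}}_\alpha(\cE\|\cF)$ in each step.

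By Corollary~\ref{cor:one-shot}, the same count allows arbitrary common channels between the steps. Thus an adaptive protocol with $n$ uses produces a divergence of at most $n$ times the right-hand side of Eq.~\eqref{eq:amortized}. This is the bound on which the adaptive strong converses of \cite{gao26,wang26} rest.

\section{Outlook}\label{sec:outlook}

The one nontrivial matrix inequality behind Theorem~\ref{thm:sandwiched} is that of L\"owner and Heinz, and the theorem implies it in turn. Indeed, take positive definite $\eta\preceq\tau$ and discard the block label of the pair $\proj{v}\oplus0$, $\eta\oplus(\tau-\eta)$. Data processing gives $\langle v|\tau^{-\gamma}|v\rangle\leq\langle v|\eta^{-\gamma}|v\rangle$ for all $v$, and so $\eta^\gamma\preceq\tau^\gamma$.

Our proof of Theorem~\ref{thm:sandwiched} does not reach $\alpha\leq1$. The prefactor in Eq.~\eqref{eq:power} contributes $\frac{3d}{\gamma n}\log(n+1)$ to the divergence, which is unbounded as $\alpha\downarrow1$ at fixed $n$. For channels, the rule at $\alpha=1$ is known from \cite{ffrs20}, and the right-hand side of Eq.~\eqref{eq:amortized} has recently been shown to be continuous at $\alpha=1$ \cite{gao26,wang26,schmitt26}. It would be interesting to know whether a decomposition of the input, as in Eq.~\eqref{eq:cover}, also gives this continuity.

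\end{document}
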